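# Minimum Sliced-Wasserstein Estimators Collapse to Gauss Quadrature in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that minimize the Sliced-Wasserstein (SW) distance are consistent in every fixed dimension, and the sample complexity of SW is dimension-free. These facts are commonly read as an escape from the curse of dimensionality. We determine the limit of the estimators of order 2 when the dimension $d$ grows and the data consist of a low-dimensional signal surrounded by Gaussian noise. The model is well specified, but the limit is in general not the true distribution. For a scalar signal on an interval and $n=d^\alpha$ observations, the nonparametric estimator converges to the $\lceil\alpha\rceil$-point Gauss quadrature rule of the true signal law. For a signal of any fixed dimension, its Wasserstein error has exact order $1/\lceil\alpha\rceil$, so no polynomial sample size makes it consistent. We obtain the phase diagram in the numbers of observations, generated samples and projections. With too few projections, the limit is a random Gauss, Radau or Lobatto rule. For parametric models, including Gaussian mixtures and ReLU generators, we deduce sharp consistency thresholds.

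## 1 Introduction

Given observations $Y_1,\dots,Y_n$ in $\mathbb R^d$ with empirical measure $\hat\mu_n$, a minimum distance estimator selects the member of a family $\{\mu_\theta\}$ that is closest to the data:

$$\hat\theta_n\in\operatorname{argmin}_\theta\ \mathbf D(\hat\mu_n,\mu_\theta).\tag{1}$$

When $\mu_\theta$ can only be simulated, it is replaced by the empirical measure $\hat\mu_{\theta,m}$ of $m$ generated points, and the discrepancy is averaged over the simulation [1]:

$$\hat\theta_{n,m}\in\operatorname{argmin}_\theta\ \mathbb E\big[\mathbf D(\hat\mu_n,\hat\mu_{\theta,m})\mid Y_{1:n}\big].\tag{2}$$

The Sliced-Wasserstein distance [2] is a standard choice of $\mathbf D$ for training generative networks [3], because it only requires sorting one-dimensional projections. Nadjahi, Durmus, Şimşekli and Badeau [4] proved that both resulting estimators are consistent. For order 1, they also obtained a $\sqrt n$ limit theorem for (1) in every fixed dimension. They concluded that slicing avoids the curse of dimensionality, and asked how the estimators behave with finitely many projections.

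Later work bounds the sampling and Monte Carlo errors of the distance itself [5, 6], and shows that $d+1$ random projections determine a given discrete measure [7]. It is also known that SW is weak in high dimension. Most projections are nearly Gaussian [8, 9], informative directions are rare [10], and SW controls the Wasserstein distance only with an exponent that deteriorates with $d$ [11]. These results do not identify the distribution that (1) or (2) returns. A minimizer is unchanged when the loss is rescaled, so a weak distance could still give a good estimator.

In this paper we identify that distribution in the model of non-Gaussian component analysis [12], a case of the spiked transport model [13]. Here is the simplest instance. The first coordinate of the data is uniform on $[-1,1]$, the others are independent standard Gaussians, and only the law of the first coordinate on $[-1,1]$ is estimated. With $n=d^{3/2}$, the estimate converges to two equal atoms at $\pm1/\sqrt3$. With $n=d^{5/2}$, it converges to three atoms, at $0$ and $\pm\sqrt{3/5}$. These are the Gauss–Legendre rules, and each further factor $d$ in the sample size buys one more atom.

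The mechanism is as follows. Changing the $l$-th moment of the signal moves a typical projection by about $d^{-l/2}$. The sampling noise in a projection is $n^{-1/2}$, but much of it averages out over directions. Empirical quantiles also have a bias of about $1/\min(n,m)$ towards lighter tails, and this bias is the same in all directions. At the first even order where the bias exceeds $d^{-l/2}$, the estimator keeps the lower moments and makes the $l$-th as small as possible. This extremal problem defines Gauss quadrature.

Several earlier ideas are related. The decay $d^{-l/2}$ underlies statistical query lower bounds [14]. Katsevich and Bandeira [15] showed that a population likelihood at low signal-to-noise ratio matches moments successively, and the deterministic part of our expansion is a transport analogue of theirs. Thresholds at powers of $d$ occur for kernel regression [16] and kernel tests [17]. Sample Wasserstein losses are known to be biased [18, 19]. Gauss quadrature is used by design in moment estimators [20], and nonparametric likelihood estimators of mixtures have few atoms [21]. To our knowledge, the limits and thresholds below are new.

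## 2 Preliminaries and Technical Background

**Sliced-Wasserstein loss.** Let $\mathbf W_p$ be the Wasserstein distance of order $p$. On the real line, $\mathbf W_2$ is the $L^2(0,1)$ distance between quantile functions. For a unit vector $u$, let $u_\sharp\mu$ be the image of $\mu$ under $y\mapsto\langle u,y\rangle$.

Let $\boldsymbol\sigma$ be the uniform law on $\mathbb S^{d-1}$. Let $\boldsymbol\sigma_L$ be the empirical measure of $L$ independent draws from it, independent of the data. We study the loss

$$\mathcal L(\mu)=\int\mathbb E\Big[\mathbf W_2^2\big(u_\sharp\hat\mu_n,\,u_\sharp\mu^{(m)}\big)\,\Big|\,Y_{1:n}\Big]\,\mathrm d\boldsymbol\sigma_L(u),\tag{3}$$

where $\mu^{(m)}$ is the empirical measure of $m$ independent draws from $\mu$. We allow infinite $m$ and $L$, with $\mu^{(\infty)}=\mu$ and $\boldsymbol\sigma_\infty=\boldsymbol\sigma$. For $m=L=\infty$, minimizing (3) gives the minimum SW estimator of order 2. For finite $m$, it gives (2) for the squared distance. We write $N=\min(n,m)$.

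**Statistical model.** Fix an integer $r\ge1$. Given a law $\nu$ on $\mathbb R^r$, a $d\times r$ matrix $V$ with orthonormal columns and $\tau>0$, let $\mu_{\nu,V,\tau}$ be the law of

$$VS+\tau(I_d-VV^\top)Z,\qquad S\sim\nu,\quad Z\sim\mathcal N(0,I_d)\ \text{ independent}.$$

The observations are i.i.d. from $\mu_\star=\mu_{\nu_\star,V_\star,1}$. Until Section 3.4, the subspace and the noise level are known, and we write $\mu_\nu=\mu_{\nu,V_\star,1}$. The estimator $\hat\nu$ is any measurable minimizer of $\mathcal L(\mu_\nu)$ over a class $\mathcal M$. We denote by $\mathbf M_l(\nu)$ the vector of all moments of $\nu$ of degrees $1$ to $l$.

**Quadrature rules.** Let $\nu_\star$ be a law on $[-1,1]$ with infinite support. Among the laws on $[-1,1]$ that share its first $k-1$ moments, exactly one minimizes the $k$-th moment and exactly one maximizes it [22]. We call them $\nu_k^-$ and $\nu_k^+$.

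For $k=2K$, the measure $\nu_k^-$ is the $K$-point Gauss rule, whose atoms are the zeros of the $K$-th orthogonal polynomial of $\nu_\star$. The measure $\nu_k^+$ is the $(K+1)$-point Lobatto rule. For $k=2K-1$, the two measures are the $K$-point Radau rules.

## 3 High-Dimensional Limits of Minimum Sliced-Wasserstein Estimators

All limits are taken as $d\to\infty$, and the proofs are in Appendix C. We assume the following throughout.

**A1.** The class $\mathcal M$ and the law $\nu_\star\in\mathcal M$ do not depend on $d$. The class is weakly closed, and $\sup_{\nu\in\mathcal M}\int e^{\kappa|s|^2}\mathrm d\nu(s)<\infty$ for some $\kappa>0$.

This covers laws on a compact set, Gaussian mixtures with bounded parameters, and ReLU generators with bounded weights and Gaussian input. It makes $\mathcal M$ compact, and it makes the loss and the moments continuous on $\mathcal M$.

**A2.** There are $0<\beta\le\alpha<\infty$ and $0<\lambda\le\infty$ such that

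$$\frac{\log n}{\log d}\to\alpha,\qquad\frac{\log N}{\log d}\to\beta,\qquad\frac{\log L}{\log d}\to\lambda.$$

Neither $\beta$ nor $\alpha+\lambda$ is an integer, and $\alpha+\lambda\ne2\beta$.

The last conditions exclude the phase boundaries. Define the *critical order*

$$k=\min\big\{2\lceil\beta\rceil,\ \lceil\alpha+\lambda\rceil\big\}.\tag{4}$$

We speak of the *bias regime* if $k$ is even and $\alpha+\lambda>2\beta$, and of the *Monte Carlo regime* otherwise. The estimator with $m=L=\infty$ is in the bias regime, with $k=2\lceil\alpha\rceil$.

### 3.1 Variational description of the limit

Below the critical order, the estimator learns the moments of the signal.

**Theorem 1 (Learned moments).** *Let $l<k$, and suppose that $\mathbf M_l(\nu_\star)$ is an interior point of $\mathbf M_l(\mathcal M)$. Then $\mathbf M_l(\hat\nu)\to\mathbf M_l(\nu_\star)$ in probability.*

To describe the critical order, let

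$$\mathcal F=\{\nu\in\mathcal M:\mathbf M_{k-1}(\nu)=\mathbf M_{k-1}(\nu_\star)\}.$$

Call $\nu\in\mathcal F$ *accessible* if $\mathbf M_{k-1}$ maps every weak neighborhood of $\nu$ in $\mathcal M$ onto a neighborhood of $\mathbf M_{k-1}(\nu_\star)$. If $\mathcal M$ is convex and $\mathbf M_{k-1}(\nu_\star)$ is interior, then every $\nu\in\mathcal F$ is accessible: mix $\nu$ with a small proportion of an arbitrary member of $\mathcal M$.

In the bias regime, put $G(s)=|s|^k$. In the Monte Carlo regime, let $G$ be the centered Gaussian homogeneous polynomial of degree $k$ with covariance

$$\mathbb E[G(s)G(s')]=k!\,\mathbb E\big[\langle\xi,s\rangle^k\langle\xi,s'\rangle^k\big],\qquad\xi\sim\mathcal N(0,I_r).\tag{5}$$

**Theorem 2 (Selection at the critical order).** *Suppose that $\mathcal F$ contains an accessible measure. Every limit in distribution $\nu_\infty$ of a subsequence of $\hat\nu$ belongs to $\mathcal F$ almost surely. It can be coupled with $G$ so that, almost surely,*

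$$\int G\,\mathrm d\nu_\infty\le\int G\,\mathrm d\nu\qquad\text{for every accessible }\nu.$$

This selection rule does not involve the moments of $\nu_\star$ of order $k$ or higher. Among the laws with the correct lower moments, the estimator chooses an extreme one.

### 3.2 Convergence to quadrature rules

For a scalar signal, the extremal problem has a unique solution.

**Theorem 3 (Collapse).** *Let $r=1$, let $\mathcal M$ consist of all laws on $[-1,1]$, and let $\nu_\star$ have infinite support.*

*(a) In the bias regime, $\hat\nu$ converges in probability to the $\lceil\beta\rceil$-point Gauss rule of $\nu_\star$.*

*(b) In the Monte Carlo regime, $\hat\nu$ converges in distribution to a random measure that equals $\nu_k^-$ or $\nu_k^+$, each with probability $1/2$.*

Part (a) depends on the sample sizes only through $\min(n,m)$. Additional observations therefore cannot compensate for a small generated sample.

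### 3.3 Wasserstein error

The collapse determines the order of the error for signals of any dimension.

**Theorem 4 (Exact order of the error).** *Let $\mathcal M$ consist of all laws on the closed unit ball of $\mathbb R^r$, and let $\nu_\star$ have a bounded density. There are constants $0<c<C$, depending only on $r$ and the bound on the density, such that*

$$\mathbb P\Big(\frac ck\le\mathbf W_1(\mu_{\hat\nu},\mu_\star)\le\frac Ck\Big)\to1.$$

Thus, even with $m=L=\infty$, a fixed small accuracy $\eta$ takes $n=d^{\Theta(1/\eta)}$ observations. The statistical problem itself is easy, since the empirical law of the vectors $V_\star^\top Y_i$ converges to $\nu_\star$ at a rate independent of $d$. There is no conflict with [4], where $d$ is fixed.

### 3.4 Unknown subspace and noise level

The phenomenon persists when the whole model is fitted.

**Theorem 5.** *Suppose that $\mathcal M$ is invariant under orthogonal maps, that $\int ss^\top\mathrm d\nu_\star-I_r$ is invertible, and that $\beta>3$ and $\lambda>1$. Let $(\hat\nu,\hat V,\hat\tau)$ minimize $\mathcal L(\mu_{\nu,V,\tau})$ over $\nu\in\mathcal M$, all $V$ with orthonormal columns, and $\tau\in[1/2,2]$. After an orthogonal change of coordinates in $\mathbb R^r$ that leaves the fitted law unchanged, Theorems 1–4 hold for this estimator.*

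The conditions on $\mathcal M$ and $\nu_\star$ hold automatically in Theorems 3 and 4. In these settings, a spectral estimate of $V_\star$ followed by the empirical law of the projected data recovers the signal as soon as $n/d\to\infty$.

## 4 Examples

For parametric models, the results give an exact condition for consistency.

**Corollary 1.** *Let $\mathcal M=\{\nu_\theta:\theta\in\Theta\}$, with $\Theta$ compact, $\theta\mapsto\nu_\theta$ continuous and $\nu_\star=\nu_{\theta_\star}$. Suppose that $\theta\mapsto\mathbf M_l(\nu_\theta)$ is an open map near $\theta_\star$, and that $\mathbf M_l(\nu_\star)$ determines $\nu_\star$ within $\mathcal M$. Then $\hat\nu\to\nu_\star$ in probability if and only if*

$$\beta>\lfloor l/2\rfloor\qquad\text{and}\qquad\alpha+\lambda>l.$$

If $r=1$ and $\theta_\star$ is interior to $\Theta\subset\mathbb R^l$, it is enough that the first $l$ moments determine $\theta$. Openness then follows from invariance of domain.

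**Gaussian mixtures.** Let $\nu_\theta=\sum_{i\le K}w_i\,\mathcal N(s_i,1)$, with positive weights and $s_1<\dots<s_K$. Then $\mu_{\nu_\theta}$ is a spherical Gaussian mixture in $\mathbb R^d$ with collinear centers. Its $2K-1$ parameters are determined by $2K-1$ moments [20]. The thresholds are $\min(n,m)=d^{K-1}$ and $nL=d^{2K-1}$, whatever the fixed separation between the clusters.

**ReLU generators.** Let $\nu_\theta$ be the image of $\mathcal N(0,1)$ under a strictly increasing network

$$z\mapsto\theta_1+\theta_2z+\sum_{i=3}^l\theta_i(z-t_i)_+$$

with fixed distinct knots. The difference of two such networks changes sign at most $l-1$ times, and so does the difference of their distribution functions. Integrating the latter against a polynomial with the same signs shows that $l$ moments determine $\theta$. Training $l$ weights therefore has thresholds $\min(n,m)=d^{\lfloor l/2\rfloor}$ and $nL=d^l$.

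**Mini-batch training.** Suppose that each step of a stochastic gradient method uses fresh directions and fresh real and generated batches of size $n$. Its objective is the expectation of (3) with $m=n$. Theorems 1–4 hold for the minimizers of this objective, with $\lambda=\infty$ (Appendix C.5). In the setting of Theorem 3, the batch size alone then fixes the number of atoms.

## 5 Conclusion

For a low-dimensional signal in high-dimensional Gaussian noise, minimum SW estimation matches $k-1$ moments and then selects an extremal measure, with $k$ given by (4). This quantifies the roles of observations, generated samples and projections. It also shows that a dimension-free rate for the distance does not protect the estimator from the curse of dimensionality.

Our proofs use the order 2 and the Gaussian law of the noise. Other orders, other noise laws, the phase boundaries, and unknown subspaces with $\beta\le3$ or $\lambda\le1$ are not treated.

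## References

[1] E. Bernton, P. Jacob, M. Gerber, C. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference*, 2019.

[2] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

[3] I. Deshpande, Z. Zhang, A. Schwing. Generative modeling using the sliced Wasserstein distance. *CVPR*, 2018.

[4] K. Nadjahi, A. Durmus, U. Şimşekli, R. Badeau. Asymptotic guarantees for learning generative models with the Sliced-Wasserstein distance. *NeurIPS*, 2019.

[5] K. Nadjahi et al. Statistical and topological properties of sliced probability divergences. *NeurIPS*, 2020.

[6] S. Nietert et al. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022.

[7] E. Tanguy, R. Flamary, J. Delon. Reconstructing discrete measures from projections. arXiv:2304.12029.

[8] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

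[9] K. Nadjahi et al. Fast approximation of the Sliced-Wasserstein distance using concentration of random projections. *NeurIPS*, 2021.

[10] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[11] G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

[12] G. Blanchard et al. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

[13] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

[14] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[15] A. Katsevich, A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.*, 2023.

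[16] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[17] J. Yan, X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 2023.

[18] M. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. Preprint, 2017.

[19] K. Fatras et al. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.

[20] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

[21] Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint, 2020.

[22] S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[23] S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.

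[24] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[25] D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.

[26] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

[27] P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

[28] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

## A Preliminaries

### A.1 Standard facts

Let $\gamma$ be the standard normal law, with density $\varphi$ and distribution function $\Phi$. The Hermite polynomials are defined by $\sum_jH_j(x)t^j/j!=e^{tx-t^2/2}$. They satisfy

$$H_j'=jH_{j-1},\qquad(H_j\varphi)'=-H_{j+1}\varphi,\qquad xH_j=H_{j+1}+jH_{j-1}.$$

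For jointly standard normal $X,X'$ with correlation $t$, one has $\mathbb E[H_i(X)H_j(X')]=\delta_{ij}\,j!\,t^j$. We also use the following results.

**(F1)** If $\hat\gamma_n$ is the empirical measure of $n\ge3$ standard normals, then $\mathbb E\mathbf W_2^2(\hat\gamma_n,\gamma)\le C(\log\log n)/n$ [23]. The distance is an $n^{-1/2}$-Lipschitz function of the sample. Gaussian concentration therefore gives the same bound for the $L^2$ norm of $\mathbf W_2^2(\hat\gamma_n,\gamma)$.

**(F2)** The maximal correlation of two random variables is the norm of conditional expectation on centered $L^2$ functions. It is unchanged when the pair is replaced by $n$ independent copies [24]. Its square is at most the squared Hilbert–Schmidt norm, which is the $\chi^2$ divergence of the joint law from the product of the marginals.

**(F3)** Every 1-Lipschitz function on the unit ball of $\mathbb R^r$ is uniformly within $C_r/k$ of a polynomial of degree less than $k$ [25].

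**(F4)** Consider the zeros in this ball of a nonzero polynomial of degree at most $k$. For $kt\le1$, their $t$-neighborhood has volume at most $C_rkt$ [26].

**(F5)** A family of sets defined by one polynomial inequality of bounded degree in $p$ real parameters has VC dimension $O(p)$ [27].

### A.2 Notation

Put $\varepsilon=d^{-1/2}$. The symbol $\tilde O$ hides powers of $\log d$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. Fix $\delta\in(0,1/2)$ and let

$$\mathcal V_d=\big\{(V,\tau):\ \sqrt d\,\|V-V_\star\|_F\le d^{-\delta},\ \ d\,|\tau^2-1|\le d^{-\delta}\big\}.$$

All estimates are uniform over $\nu\in\mathcal M$ and $(V,\tau)\in\mathcal V_d$. Only Theorem 5 needs values other than $(V_\star,1)$.

For a direction $u$, set $g=\sqrt d\,V^\top u$ and $q=d(\tau^2-1)-\tau^2|g|^2$. The projection $P_u=u_\sharp\mu_{\nu,V,\tau}$ is the law of

$$\varepsilon\langle g,S\rangle+\sqrt{1+\varepsilon^2q}\;\zeta,\qquad\zeta\sim\gamma\text{ independent of }S.$$

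Define the coefficients $a_j$ by

$$\sum_{j\ge0}a_jt^j=\mathbb E\,e^{t\langle g,S\rangle+qt^2/2}.\tag{6}$$

Then $\int H_j\,\mathrm dP_u=j!\,\varepsilon^ja_j$. Moreover, $a_j$ equals $\mathbb E\langle g,S\rangle^j/j!$ plus terms that involve only lower moments of $\nu$.

A star marks the same objects at $(\nu_\star,V_\star,1)$. Note that $|g-g_\star|\le d^{-\delta}$ for every $u$. Under $\boldsymbol\sigma$, the vector $g_\star$ is uniformly sub-Gaussian and converges in law to $\xi\sim\mathcal N(0,I_r)$.

We call $u$ *typical* if $|g_\star|\le\log d$. The $\boldsymbol\sigma$-integral of a polynomial in $|g_\star|$ over the other directions is $O(d^{-A})$ for every $A$.

## B Preliminary Results

### B.1 Expansion of the one-dimensional transport maps

We need a Cornish–Fisher expansion, together with information on the Hermite degrees that occur in it. Treat $a=(a_j)_{j\ge1}$ and $a^\star$ as indeterminates, put $a_0=1$, and define the formal series

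$$F_a(x)=\Phi(x)-\varphi(x)\sum_{j\ge1}\varepsilon^ja_jH_{j-1}(x).$$

**Lemma 1.** *There is a unique formal series $D=\sum_{j\ge1}\varepsilon^jD_j(x;a)$ such that $F_a(x+D)=F_{a^\star}(x)$.*

*(a) $D_j$ is a polynomial in $x$ and $(a_i,a_i^\star)_{i\le j}$, of degree at most $j-1$ in $x$. The difference $D_j-(a_j-a_j^\star)H_{j-1}$ does not involve $a_j$, and it vanishes if $a_i=a_i^\star$ for all $i<j$.*

*(b) Suppose that $a_i=a_i'$ for $i<l$. Then $D_j(\cdot;a)-D_j(\cdot;a')$ vanishes for $j<l$ and equals $(a_l-a_l')H_{l-1}$ for $j=l$. For $j>l$, it is a combination of the polynomials $H_{h-1}$ with $\max(1,2l-j)\le h\le j$.*

*Proof.* After Taylor expansion at $x$ and division by $\varphi(x)$, the equation reads

$$\sum_{p\ge1}\sum_{i\ge0}\frac{(-1)^{p-1}}{p!}\,\varepsilon^ia_iH_{i+p-1}\,D^p=\sum_{j\ge1}\varepsilon^j(a_j-a_j^\star)H_{j-1}.$$

At order $\varepsilon^j$, the term $(p,i)=(1,0)$ is $D_j$. Every other term contains a product of $p$ earlier coefficients of $D$. By induction its degree is at most $(i+p-1)+(j-i-p)=j-1$. This proves existence, uniqueness, (a), and the first two claims of (b).

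Differentiating the defining equation gives

$$\frac{\partial D}{\partial a_l}=\frac{\varepsilon^lH_{l-1}(x+D)}{E}=\varepsilon^l\sum_{p=0}^{l-1}\binom{l-1}pH_{l-1-p}(x)\frac{D^p}E,\qquad E=\sum_{i\ge0}\varepsilon^ia_iH_i(x+D).$$

The coefficient of $\varepsilon^i$ has degree at most $i$ in $E$, hence also in $1/E$. In $D^p/E$ it has degree at most $i-p$.

Multiplication by a polynomial of degree $i-p$ lowers Hermite degrees by at most $i-p$. So the coefficient of $\varepsilon^{l+i}$ in $\partial D/\partial a_l$ involves only the $H_{h-1}$ with $h\ge l-i$. With $j=l+i$, this reads $h\ge2l-j$. Derivatives in $a_{l'}$ with $l'>l$ satisfy a stronger restriction. Integrating along the segment from $a'$ to $a$ finishes the proof. ∎

Let $D^{[J]}=\sum_{j\le J}\varepsilon^jD_j$, evaluated at the coefficients (6). Let $x\mapsto x+\mathcal D_u(x)$ be the increasing map that sends $P_u^\star$ to $P_u$. Let $T_u$ be the increasing map that sends $\gamma$ to $P_u^\star$.

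**Lemma 2.** *The following bounds hold uniformly over typical $u$.*

*(a) For every $A$ and all sufficiently large fixed $J$, $\|\mathcal D_u-D^{[J]}\|_{L^2(P_u^\star)}=O(d^{-A})$.*

*(b) For every fixed $K$, $|T_u(t)-t|+|T_u'(t)-1|=\tilde O(\varepsilon)$ on $|t|\le K\sqrt{\log d}$.*

*Proof.* Freeze $g$ and $q$, and for $0\le e\le\varepsilon$ put

$$F(e,x)=\mathbb E\,\Phi\Big(\frac{x-e\langle g,S\rangle}{\sqrt{1+e^2q}}\Big).$$

Each partial derivative of $F$ is $\tilde O(1)$. By (6) and Fourier inversion, the Taylor series of $F$ at $e=0$ is $F_a$, with $e$ in place of $\varepsilon$. Let $R=K\sqrt{\log d}$. Lemma 1 and Taylor's formula in $e$ give

$$F\big(\varepsilon,x+D^{[J]}(x)\big)-F^\star(\varepsilon,x)=\tilde O(\varepsilon^{J+1}),\qquad|x|\le R.$$

On this range $D^{[J]}=\tilde O(\varepsilon)$. For large $d$, the density of $P_u$ is at least $d^{-K^2}$ on $[-R-2,R+2]$. Hence, if $J>2K^2$,

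$$|\mathcal D_u(x)-D^{[J]}(x)|=\tilde O(d^{K^2}\varepsilon^{J+1}),\qquad|x|\le R.\tag{7}$$

Also $P_u^\star(|x|>R)=O(d^{-K^2/4})$, and both functions are bounded in $L^4(P_u^\star)$. Choosing first $K$ and then $J$ large proves (a).

For (b), apply (7) with $\gamma$ as source and $P_u^\star$ as target. This gives $T_u(t)-t=\tilde O(\varepsilon)$. Expanding $\partial_xF^\star$ to high order shows that the density $p$ of $P_u^\star$ equals $\varphi\cdot(1+\tilde O(\varepsilon))$ on $[-R-1,R+1]$. Finally, $T_u'(t)=\varphi(t)/p(T_u(t))$. ∎

### B.2 Averaging over directions

Define

$$\Lambda_h(u)=\frac1n\sum_{i=1}^nH_h(\langle u,Y_i\rangle)-\int H_h\,\mathrm dP_u^\star.$$

**Lemma 3.** *Let $w$ be deterministic, with $\|w\|_{L^4(\boldsymbol\sigma)}\le1$.*

*(a) Let $f(u)$ be a measurable function of $u$ and $(\langle u,Y_i\rangle)_{i\le n}$, with $\mathbb Ef(u)=0$ and $\|f(u)\|_2\le1$ for almost every $u$. Then*

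$$\Big\|\int wf\,\mathrm d\boldsymbol\sigma_L\Big\|_2\le C(\varepsilon+L^{-1/2}).$$

*(b) For every $h\ge1$,*

$$\Big\|\int w\Lambda_h\,\mathrm d\boldsymbol\sigma_L\Big\|_2\le C_h\,n^{-1/2}\big(\varepsilon^{\lceil h/2\rceil}+L^{-1/2}\big).$$

*Proof.* Given the data, an integral against $\boldsymbol\sigma_L-\boldsymbol\sigma$ is an average of $L$ independent centered terms. Since $\|\Lambda_h(u)\|_2\le C_hn^{-1/2}$, this accounts for the terms in $L^{-1/2}$. We may therefore take $L=\infty$.

Write $u=\rho V_\star\vartheta+\sqrt{1-\rho^2}\,\omega$, where $\rho=\varepsilon|g_\star|$ and $|\vartheta|=1$. The vector $\omega$ is uniform on the unit sphere of the noise subspace, which has dimension $d'=d-r$. Then

$$\langle u,Y_i\rangle=\rho\langle\vartheta,S_i\rangle+\sqrt{1-\rho^2}\,\langle\omega,Z_i\rangle.$$

Let $\mathsf K_p$ be the operator on $L^2(\boldsymbol\sigma)$ with kernel $\langle\omega,\omega'\rangle^p$. We claim that

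$$\|\mathsf K_p\|\le\min\big\{1/d',\ C_p\,d^{-\lceil p/2\rceil}\big\},\qquad p\ge1.\tag{8}$$

Put $t=\langle\omega,\omega'\rangle$ for independent $\omega,\omega'$. By the Funk–Hecke formula, the nonzero eigenvalues are among the numbers $\mathbb E[t^pQ_j(t)]$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. One has $|Q_j|\le1$. For $j\ge1$, one also has $\mathbb EQ_j(t)^2\le1/d'$, since this is the reciprocal of the dimension of the space of spherical harmonics of degree $j$.

For even $p$, the eigenvalues are thus at most $\mathbb Et^p$. For odd $p$, the eigenvalue with $j=0$ vanishes, and the others are at most $(\mathbb Et^{2p}/d')^{1/2}$. This proves (8).

(a) We first show that $\|\mathbb E[f(u)\mid S_{1:n}]\|_2\le C\rho$. This is trivial unless $\rho$ is small. Let $U$ be the centered version of $\langle\vartheta,S\rangle$, and put $v=\rho/\sqrt{1-\rho^2}$. As in [28], Jensen's inequality bounds the density of $vU+\zeta$ below by $\varphi\,e^{-v^2\mathbb EU^2/2}$. The $\chi^2$ divergence in (F2), for the pair $(S,\langle u,Y\rangle)$, is therefore at most

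$$e^{v^2\mathbb EU^2/2}\,\mathbb Ee^{v^2U^2}-1\le C\rho^2.$$

The bound follows from (F2). By Minkowski's inequality, the conditional mean of $\int wf\,\mathrm d\boldsymbol\sigma$ given $S_{1:n}$ has norm at most $C\varepsilon$.

Next condition on $S_{1:n}$. Expand $f(u)$ in orthonormal Hermite polynomials of $(\langle\omega,Z_i\rangle)_{i\le n}$, with coefficients $c_{\mathbf p}(u)$. The conditional variance of the integral is

$$\sum_{\mathbf p\ne0}\big\langle wc_{\mathbf p},\mathsf K_{|\mathbf p|}(wc_{\mathbf p})\big\rangle\le\frac1{d'}\int w^2\operatorname{Var}\big(f(u)\mid S_{1:n}\big)\,\mathrm d\boldsymbol\sigma.$$

Taking expectations proves (a).

(b) The integral is the centered average of $n$ independent copies of $\int wH_h(\langle u,Y\rangle)\,\mathrm d\boldsymbol\sigma$. The generating function gives

$$H_h(\langle u,Y\rangle)=\sum_{p=0}^h\binom hp\rho^{h-p}H_{h-p}(\langle\vartheta,S\rangle)\,(1-\rho^2)^{p/2}H_p(\langle\omega,Z\rangle).$$

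Condition on $S$, and use (8), the bound $\|\mathsf K_0\|\le1$ and Hölder's inequality. The integral of the $p$-th term against $w\,\mathrm d\boldsymbol\sigma$ has second moment at most $Cd^{-(h-p)-\lceil p/2\rceil}\le Cd^{-\lceil h/2\rceil}$. ∎

### B.3 Bias of empirical quantiles

Let $x_u$ be the quantile function of $u_\sharp\hat\mu_n$. Let $x_u'$ be the quantile function of an independent $m$-sample from $P_u^\star$, or of $P_u^\star$ itself if $m=\infty$. Write $\mathbb E'$ for expectation over this second sample. For every integrable $\psi$,

$$\mathbb E\int_0^1\psi(x_u)=\mathbb E'\int_0^1\psi(x_u')=\int\psi\,\mathrm dP_u^\star.\tag{9}$$

The data will enter the loss through

$$\Xi_h(u)=-\mathbb E'\int_0^1(x_u-x_u')\,H_h'(x_u').$$

With $B_h(x,y)=H_h(x)-H_h(y)-H_h'(y)(x-y)$, identity (9) gives

$$\Xi_h(u)=\mathbb E'\int_0^1B_h(x_u,x_u')-\Lambda_h(u).\tag{10}$$

Let $z,z'$ be the quantile functions of independent standard normal samples of sizes $n$ and $m$. Put $b_h=\mathbb E\int_0^1B_h(z,z')$, and define $R_h$ by

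$$\Xi_h=b_h-\Lambda_h+R_h.$$

**Lemma 4.** *(a) We have $b_h=\tilde O(1/N)$. If $h$ is odd, then $b_h=0$. If $h\ge2$ is even, then $Nb_h\to+\infty$.*

*(b) If $\|w\|_{L^4(\boldsymbol\sigma)}\le1$, then $\|\int wR_h\,\mathrm d\boldsymbol\sigma_L\|_2=\tilde O\big(\varepsilon/N+(nNL)^{-1/2}\big)$.*

*Proof.* By (F1), $\|\int(z-z')^2\|_2=\tilde O(1/N)$. In the $\tilde O$ bounds below we may restrict to the set where $|z|$ and $|z'|$ are at most $K\sqrt{\log d}$. Indeed, by (9), its Gaussian analogue and Hölder's inequality, the complement contributes $O(d^{-A})$ when $K$ is large. On this set $B_h(z,z')=\tilde O(1)(z-z')^2$, so $b_h=\tilde O(1/N)$.

(a) Let $F_n$ and $F_m'$ be the empirical distribution functions of the two normal samples. Put

$$\kappa_+(t)=\mathbb E\int_0^1(z-t)_+\mathbf 1\{z'\le t\}=\int_t^\infty\mathbb E\big(F_m'(t)-F_n(s)\big)_+\,\mathrm ds.$$

Taylor's formula with integral remainder and the symmetry of $\gamma$ give

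$$b_h=\int H_h''(t)\big(\kappa_+(t)+\kappa_+(-t)\big)\,\mathrm dt.$$

This is zero for odd $h$, and equals $2\int H_h''\kappa_+$ for even $h$.

We first bound $\kappa_+$ from above for $t$ in a fixed compact interval. Write $F_m'(t)-F_n(s)=X-y$, where $y=\Phi(s)-\Phi(t)\ge c\min(s-t,1)$, and $X$ is centered with $\mathbb EX^4\le CN^{-2}$. Then

$$\mathbb E(X-y)_+\le\min\big\{CN^{-1/2},\ CN^{-2}y^{-3},\ 1-\Phi(s)\big\}.$$

Use the first bound for $s-t\le N^{-1/2}$, the second for $N^{-1/2}<s-t\le N$, and the third beyond. This gives $\kappa_+(t)\le C/N$.

For a lower bound, fix $t$ and substitute $s=t+v/\sqrt N$. Along any subsequence on which $N/n+N/m$ converges, $\sqrt NX$ is asymptotically normal with variance at least $\Phi(t)(1-\Phi(t))$. Fatou's lemma gives

$$\liminf N\kappa_+(t)\ge\int_0^\infty\mathbb E\Big(\sqrt{\Phi(t)(1-\Phi(t))}\,\zeta-v\varphi(t)\Big)_+\mathrm dv=\frac{\Phi(t)(1-\Phi(t))}{4\varphi(t)}.$$

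The right side behaves like $1/(4|t|)$ at infinity, so it is not integrable. For even $h$, we have $H_h''\ge1$ outside a compact interval. That interval contributes $O(1)$ to $Nb_h$. The contribution of its complement tends to infinity, again by Fatou's lemma.

(b) Write $x_u=T_u(z_u)$ and $x_u'=T_u(z')$, so that $z_u$ has the law of $z$. Put $B^0(u)=\mathbb E'\int B_h(z_u,z')$. We have the identity

$$B_h\big(T_u(z),T_u(z')\big)=\int_{z'}^zH_h''(T_u(t))\big(T_u(z)-T_u(t)\big)T_u'(t)\,\mathrm dt.$$

For typical $u$, Lemma 2(b) shows that this differs from $B_h(z,z')$ by $\tilde O(\varepsilon)(z-z')^2$ on the restricted set. Hence

$$\|R_h(u)-(B^0(u)-b_h)\|_2=\tilde O(\varepsilon/N).$$

For atypical $u$ this norm is $O(1)$, so these directions are negligible.

Now $B^0(u)$ is a locally Lipschitz function of $n$ independent standard normals. Its derivative in the $i$-th smallest of them is

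$$\mathbb E'\int_{(i-1)/n}^{i/n}\big(H_h'(z_u)-H_h'(z')\big).$$

The Gaussian Poincaré inequality and Cauchy–Schwarz give

$$\operatorname{Var}B^0(u)\le\frac1n\,\mathbb E\int_0^1\big(H_h'(z)-H_h'(z')\big)^2=\tilde O\Big(\frac1{nN}\Big).$$

Apply Lemma 3(a) to $B^0-b_h$, and use $N\le n$. ∎

### B.4 Expansion of the loss

Define

$$\mathcal Q_l(\nu)=\mathbb E\Big(\int\langle\xi,s\rangle^l\,\mathrm d(\nu-\nu_\star)(s)\Big)^2.$$

This is a positive definite quadratic form in the moments of degree $l$ of $\nu-\nu_\star$. For finite $L$, define the random polynomial

$$G_{l,d}(s)=-\sqrt{nL}\int\langle g_\star,s\rangle^l\Lambda_l\,\mathrm d(\boldsymbol\sigma_L-\boldsymbol\sigma).$$

**Lemma 5.** *$G_{l,d}$ converges in distribution to the Gaussian polynomial with covariance (5), with $l$ in place of $k$.*

*Proof.* A linear combination of its coefficients has the form $\sqrt L\int w\sqrt n\Lambda_l\,\mathrm d(\boldsymbol\sigma_L-\boldsymbol\sigma)$, where $w$ is a polynomial in $g_\star$. Given the data, this is a normalized sum of $L$ i.i.d. centered variables.

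Apply Lemma 3(a), with $L=\infty$, to $\sqrt n\Lambda_l$ and to $n\Lambda_l^2-\mathbb E[n\Lambda_l^2]$. The conditional variance is then

$$\int w^2\operatorname{Var}_{P_u^\star}(H_l)\,\mathrm d\boldsymbol\sigma+o_{\mathbb P}(1)=l!\,\mathbb Ew(\xi)^2+o_{\mathbb P}(1).$$

The conditional fourth moment of a summand has bounded expectation, and $L\to\infty$. Lyapunov's theorem applies. ∎

The next statement is the core of the argument. It compares measures whose lower moments agree exactly, so that the much larger low-order terms of the loss cancel.

**Proposition 1.** *Fix $l\ge1$. Uniformly over $(V,\tau)\in\mathcal V_d$ and over $\nu,\nu'\in\mathcal M$ with $\mathbf M_{l-1}(\nu)=\mathbf M_{l-1}(\nu')$,*

$$\begin{aligned}\frac{l\cdot l!}{\varepsilon^l}\big(\mathcal L(\mu_{\nu,V,\tau})-\mathcal L(\mu_{\nu',V,\tau})\big)={}&\varepsilon^l\Big[\mathcal Q_l(\nu)-\mathcal Q_l(\nu')+O_{\mathbb P}(1)\,\Delta+o_{\mathbb P}(1)\Big]\\&+2b_l\Big[\mathbb E[\zeta^l]\int|s|^l\,\mathrm d(\nu-\nu')+o_{\mathbb P}(1)\Big]\\&+\frac2{\sqrt{nL}}\Big[\int G_{l,d}\,\mathrm d(\nu-\nu')+o_{\mathbb P}(1)\Big]+O_{\mathbb P}(r_l),\end{aligned}\tag{11}$$

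*where*

$$\Delta=|\mathbf M_{l-1}(\nu)-\mathbf M_{l-1}(\nu_\star)|,\qquad r_l=n^{-1/2}\varepsilon^{\lceil l/2\rceil}+\frac{\varepsilon(\log d)^C}N.$$

*The term in $(nL)^{-1/2}$ is absent when $L=\infty$.*

*Proof.* **Step 1: reduction to polynomials.** The function $x_u'+\mathcal D_u(x_u')$ is the quantile function of an $m$-sample from $P_u$. The integrand in (3) is therefore

$$\mathbb E'\int_0^1\big(x_u-x_u'-\mathcal D_u(x_u')\big)^2,$$

which is at most $C+2\int x_u^2$. By (9), replacing $\mathcal D_u$ with $D^{[J]}$ changes its square root by at most $\|\mathcal D_u-D^{[J]}\|_{L^2(P_u^\star)}$. For typical $u$, Lemma 2 bounds this norm. For the other directions, it is bounded by a polynomial in $|g_\star|$.

Write $D_j=\sum_{h=1}^jD_{j,h}H_{h-1}$ and expand the square. Up to an error whose supremum has expectation $O(d^{-A})$,

$$\mathcal L(\mu_{\nu,V,\tau})=\mathcal L(\mu_\star)+\int\Big[\int(D^{[J]})^2\,\mathrm dP_u^\star+2\sum_{1\le h\le j\le J}\frac{\varepsilon^j}hD_{j,h}\,\Xi_h\Big]\mathrm d\boldsymbol\sigma_L.\tag{12}$$

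Choose $A$ and $J\ge2l$ so that this error is $o(\varepsilon^lr_l)$.

Let $a,a'$ be the coefficients (6) for $\nu,\nu'$. They agree below order $l$, and

$$a_l-a_l'=\frac1{l!}\int\langle g,s\rangle^l\,\mathrm d(\nu-\nu').\tag{13}$$

**Step 2: the quadratic term.** In this step, $D$ and $D'$ denote the truncated series for $a$ and $a'$. On polynomials, integration against $P_u^\star$ is termwise integration against $\sum_i\varepsilon^ia_i^\star H_i\,\mathrm d\gamma$, and only finitely many terms contribute. The difference of the quadratic terms is thus

$$\int(D-D')\cdot\Big[(D+D')\sum_{i\ge0}\varepsilon^ia_i^\star H_i\Big]\mathrm d\gamma.$$

By Lemma 1, the coefficient of $\varepsilon^j$ in the first factor vanishes for $j<l$, and otherwise has Hermite degrees at least $2l-j-1$. The coefficient of $\varepsilon^i$ in the second factor has degree at most $i-1$. By orthogonality, all terms with $i+j<2l$ vanish.

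Consider the terms with $i+j=2l$. If $a$ agrees with $a^\star$ below order $l$, then the second factor also starts at order $l$. Only $i=j=l$ remains, and it contributes

$$(l-1)!\,\big[(a_l-a_l^\star)^2-(a_l'-a_l^\star)^2\big].\tag{14}$$

In general, $|a_i-a_i^\star|\le C(\Delta+d^{-\delta})(1+|g_\star|)^C$ for $i<l$. The coefficient of $\varepsilon^{2l}$ is a polynomial in $a,a',a^\star$, so it differs from (14) by an error of the same form. Up to such an error, $a_l-a_l^\star$ equals $\int\langle g_\star,s\rangle^l\,\mathrm d(\nu-\nu_\star)/l!$, and similarly for $\nu'$. The terms of higher order carry an extra factor $\varepsilon$.

For every polynomial $w$, the integral $\int w(g_\star)\,\mathrm d\boldsymbol\sigma_L$ tends to $\mathbb Ew(\xi)$ in probability. Integrating over $u$ gives the first line of (11).

**Step 3: uniformity of the stochastic bounds.** Each $D_{j,h}$ is a polynomial of bounded degree in $g_\star$ and $g-g_\star$. Its coefficients are uniformly bounded and do not depend on $u$. It is therefore enough to treat finitely many monomials.

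Expand a monomial of degree $p$ in $g-g_\star$ in the coordinates of $\sqrt d\,u$. It becomes $\sum_{\mathbf i\in\{1,\dots,d\}^p}c_{\mathbf i}w_{\mathbf i}(u)$. The functions $w_{\mathbf i}$ do not depend on $V$, and

$$\|w_{\mathbf i}\|_{L^4(\boldsymbol\sigma)}\le C,\qquad\sum_{\mathbf i}c_{\mathbf i}^2\le\|V-V_\star\|_F^{2p}.$$

By Cauchy–Schwarz, the bounds of Lemmas 3(b) and 4(b) hold for the supremum over $\mathcal V_d$, with an extra factor $Cd^{p/2}\sup\|V-V_\star\|_F^p\le Cd^{-p\delta}$.

**Step 4: the linear terms.** Insert $\Xi_h=b_h-\Lambda_h+R_h$ in (12), subtract the expression for $\nu'$, and divide by $\varepsilon^l$.

By Lemma 1(b), a term with $j=l+i$ and $i\ge1$ has $h\ge l-i$. Its size in probability is

$$\varepsilon^i\Big(\tilde O(1/N)+n^{-1/2}\varepsilon^{\lceil h/2\rceil}+(nL)^{-1/2}\Big).$$

Since $i+\lceil h/2\rceil\ge\lceil l/2\rceil$, this is $O(r_l)+o((nL)^{-1/2})$.

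By (13), the term with $j=l$ is

$$\frac2{l\cdot l!}\iint\langle g,s\rangle^l\,(b_l-\Lambda_l+R_l)\,\mathrm d\boldsymbol\sigma_L\,\mathrm d(\nu-\nu').$$

The part containing $b_l$ gives the second line of (11). The part containing $R_l$ is $O_{\mathbb P}(r_l)+o_{\mathbb P}((nL)^{-1/2})$. In the part containing $\Lambda_l$, Step 3 lets us replace $g$ with $g_\star$ at the same cost. Its integral against $\boldsymbol\sigma$ is then $O_{\mathbb P}(r_l)$ by Lemma 3(b). Its integral against $\boldsymbol\sigma_L-\boldsymbol\sigma$ gives the term in $G_{l,d}$. ∎

## C Postponed Proofs

### C.1 Proof of Theorems 1 and 2

**Size of the terms.** Let $l\le2\lceil\beta\rceil-1$. Then $\lfloor l/2\rfloor<\beta\le\alpha$. Since $b_l=0$ for odd $l$, we get

$$|b_l|+r_l=o(\varepsilon^l).\tag{15}$$

If $l<k$, then also $l<\alpha+\lambda$, so $(nL)^{-1/2}=o(\varepsilon^l)$. Below the critical order, the first line of (11) therefore dominates.

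In the bias regime, $k>2\beta$ and $\alpha+\lambda>2\beta$. Hence $\varepsilon^k$, $(nL)^{-1/2}$ and $r_k$ are all $o(1/N)$. By Lemma 4(a), the second line of (11) dominates at $l=k$, and $b_k>0$ for large $d$.

In the Monte Carlo regime, $k=\lceil\alpha+\lambda\rceil$, so $\varepsilon^k=o((nL)^{-1/2})$. If $k$ is odd, then (15) applies with $l=k$.

If instead $k$ is even, then $\alpha+\lambda<2\beta$. This gives $\tilde O(1/N)=o((nL)^{-1/2})$. It also gives $\lambda<\alpha$, hence $k/2>\lambda$, and therefore $n^{-1/2}\varepsilon^{k/2}=o((nL)^{-1/2})$. For either parity, the term in $G_{k,d}$ dominates (11) at $l=k$.

**Proof of Theorem 1.** We argue by induction on $j\le l$. Suppose that $\mathbf M_{j-1}(\hat\nu)\to\mathbf M_{j-1}(\nu_\star)$ in probability, which is vacuous for $j=1$.

The point $\mathbf M_j(\nu_\star)$ is interior to $\mathbf M_j(\mathcal M)$. So, with probability tending to one, some $\nu'\in\mathcal M$ has the same moments as $\hat\nu$ below degree $j$, and the same moments as $\nu_\star$ in degree $j$. Then $\mathcal Q_j(\nu')=0$.

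For $\nu=\hat\nu$, the left side of (11) is nonpositive. Dividing by $\varepsilon^j$ gives $\mathcal Q_j(\hat\nu)\le o_{\mathbb P}(1)$, so the moments of degree $j$ converge. ∎

**Proof of Theorem 2.** The existence of an accessible measure implies that $\mathbf M_{k-1}(\nu_\star)$ is interior. By Theorem 1, $\mathbf M_{k-1}(\hat\nu)\to\mathbf M_{k-1}(\nu_\star)$, and every limit lies in $\mathcal F$.

Put $G_d=|s|^k$ in the bias regime and $G_d=G_{k,d}$ in the Monte Carlo regime. Fix an accessible $\nu$ and a neighborhood of it. With probability tending to one, this neighborhood contains some $\nu'$ with $\mathbf M_{k-1}(\nu')=\mathbf M_{k-1}(\hat\nu)$. Apply (11) with $l=k$ and divide by the dominant coefficient:

$$\int G_d\,\mathrm d(\hat\nu-\nu')\le o_{\mathbb P}(1).$$

The coefficients of $G_d$ are tight and the neighborhood is arbitrary. The same inequality therefore holds with $\nu$ in place of $\nu'$.

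By compactness of $\mathcal M$ and Lemma 5, the pair $(\hat\nu,G_d)$ converges in distribution to $(\nu_\infty,G)$ along a further subsequence. Pass to the limit for a countable dense set of accessible measures, and extend to all of them by continuity. ∎

### C.2 Proof of Theorems 3 and 4

In both settings, no nonzero polynomial vanishes $\nu_\star$-almost everywhere. Consider the measures $(1+p)\nu_\star$, where $p$ is a small polynomial of degree less than $k$ with mean zero. They belong to $\mathcal M$, and their moments fill a neighborhood of $\mathbf M_{k-1}(\nu_\star)$.

Since $\mathcal M$ is convex, every member of $\mathcal F$ is accessible. By Theorem 2, every subsequential limit $\nu_\infty$ minimizes $\int G\,\mathrm d\nu$ over $\mathcal F$.

**Proof of Theorem 3.** In the bias regime, $k$ is an even integer with $2\beta<k\le2\lceil\beta\rceil$, so $k=2\lceil\beta\rceil$. The unique minimizer is the Gauss rule $\nu_k^-$.

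In the Monte Carlo regime, $G$ is $s^k$ multiplied by a nondegenerate centered normal variable. The minimizer is $\nu_k^-$ or $\nu_k^+$ according to the sign of that variable. In each regime all subsequential limits have the same law, which proves convergence. ∎

**Proof of Theorem 4.** We have $\mathbf W_1(\mu_\nu,\mu_\star)=\mathbf W_1(\nu,\nu_\star)$. The measures $\nu_\infty$ and $\nu_\star$ agree on polynomials of degree less than $k$. Kantorovich duality and (F3) give $\mathbf W_1(\nu_\infty,\nu_\star)\le C/k$.

For the lower bound, choose a polynomial $p_0$ of degree less than $k$ such that $p=G-p_0$ is orthogonal in $L^2(\nu_\infty)$ to all polynomials of degree less than $k$. For small $t>0$, the measure $(1-tp)\nu_\infty$ belongs to $\mathcal F$. It lowers the integral of $G$ by $t\int p^2\,\mathrm d\nu_\infty$. Minimality forces $p=0$ on the support of $\nu_\infty$.

The polynomial $p$ is nonzero, because $G\ne0$ almost surely. By (F4), for a small constant $c'>0$, at least half the mass of $\nu_\star$ lies at distance at least $c'/k$ from the support of $\nu_\infty$. Thus $\mathbf W_1(\nu_\infty,\nu_\star)\ge c'/(2k)$.

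Both bounds hold almost surely for every subsequential limit. Relaxing each constant by a factor 2 proves the theorem. ∎

### C.3 Proof of Theorem 5

Let $\Gamma$ be the second-moment matrix of the fitted law minus that of $\mu_\star$. Since $B_2(x,y)=(x-y)^2$, identity (10) and Lemma 4 give

$$\mathcal L(\mu_{\hat\nu,\hat V,\hat\tau})\le\mathcal L(\mu_\star)=b_2+\int R_2\,\mathrm d\boldsymbol\sigma_L=\tilde O_{\mathbb P}(1/N).$$

For quantile functions $x,y$, one has $|\int x^2-\int y^2|\le\|x-y\|_{L^2}\|x+y\|_{L^2}$. Average this over the generated sample and the directions. The projected second moments are uniformly bounded over the model, and $\|\Lambda_2(u)\|_2\le Cn^{-1/2}$. We obtain

$$\int|u^\top\Gamma u|\,\mathrm d\boldsymbol\sigma_L=\tilde O_{\mathbb P}(N^{-1/2}).\tag{16}$$

For any fixed symmetric matrix $\Gamma$,

$$\int(u^\top\Gamma u)^2\,\mathrm d\boldsymbol\sigma=\frac{2\|\Gamma\|_F^2+(\operatorname{tr}\Gamma)^2}{d(d+2)}.$$

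By Gaussian hypercontractivity and homogeneity, the $L^4(\boldsymbol\sigma)$ and $L^2(\boldsymbol\sigma)$ norms of a quadratic form are comparable. The Paley–Zygmund inequality then gives an absolute constant $c>0$ with

$$\boldsymbol\sigma\big\{u:|u^\top\Gamma u|\ge c\|\Gamma\|_F/d\big\}\ge c.$$

In our case, $\Gamma$ is a multiple of the identity plus a matrix of rank at most $2r$. By (F5), the corresponding sets form a class of VC dimension $O(d)$. Since $L/d\to\infty$, with probability tending to one they all have $\boldsymbol\sigma_L$-measure at least $c/2$.

Now (16) gives $\|\Gamma\|_F=\tilde O_{\mathbb P}(dN^{-1/2})$. Because $\beta>3$, there is $\delta\in(0,1/2)$ such that $\|\Gamma\|_F\le d^{-1/2-2\delta}$ with probability tending to one.

Write

$$\Gamma=(\hat\tau^2-1)I_d+\hat V\hat C\hat V^\top-V_\star C_\star V_\star^\top,$$

where $\hat C=\int ss^\top\mathrm d\hat\nu-\hat\tau^2I_r$ and $C_\star=\int ss^\top\mathrm d\nu_\star-I_r$. The eigenvalue $\hat\tau^2-1$ of $\Gamma$ has multiplicity at least $d-2r$, so $\sqrt d\,|\hat\tau^2-1|\le C\|\Gamma\|_F$.

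Multiply the identity on the left by $I_d-\hat V\hat V^\top$, and on the right by $V_\star C_\star^{-1}$. This gives $\|(I_d-\hat V\hat V^\top)V_\star\|_F\le C\|\Gamma\|_F$. The singular value decomposition of $\hat V^\top V_\star$ then yields an orthogonal matrix $O$ with $\|\hat VO-V_\star\|_F\le C\|\Gamma\|_F$.

Replace $(\hat\nu,\hat V)$ with $(O^\top_\sharp\hat\nu,\hat VO)$, which defines the same fitted law. Then $(\hat V,\hat\tau)\in\mathcal V_d$ with probability tending to one, and $\hat\nu$ minimizes the loss at these values of $V$ and $\tau$. Proposition 1 is uniform over $\mathcal V_d$, so the arguments of C.1 and C.2 apply unchanged. For Theorem 4, we also use

$$\mathbf W_1(\mu_{\hat\nu,\hat V,\hat\tau},\mu_{\hat\nu})\le C\|\hat V-V_\star\|_F+\sqrt d\,|\hat\tau-1|\to0\quad\text{in probability}.\qquad∎$$

### C.4 Proof of Corollary 1

The two inequalities in the statement are together equivalent to $k>l$. In that case Theorem 1 gives $\mathbf M_l(\hat\nu)\to\mathbf M_l(\nu_\star)$, and consistency follows from the compactness of $\mathcal M$.

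Suppose that $k\le l$. Then $\theta\mapsto\mathbf M_k(\nu_\theta)$ and $\theta\mapsto\mathbf M_{k-1}(\nu_\theta)$ are open near $\theta_\star$. Hence accessible measures realize every small perturbation of the moments of degree $k$ of $\nu_\star$. Since $G\ne0$, one of them satisfies $\int G\,\mathrm d\nu<\int G\,\mathrm d\nu_\star$. By Theorem 2, every limit differs from $\nu_\star$ almost surely. ∎

### C.5 The mini-batch objective

Averaging (3) over the directions gives the loss with $L=\infty$. In that case the first two lines of (11) are deterministic. The proof of Proposition 1 bounds the expected supremum of all remaining terms by $O(r_l)$. Expansion (11) therefore also holds for the loss averaged over the data. The proofs in C.1 and C.2 use the loss only through this expansion, so they apply to its minimizers. ∎
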